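\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, bbm, fullpage, algorithm, algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\one{\mathbbm{1}}
\def\Lip{C_{\mathrm{Lip}}}
\def\dd{\,\mathrm{d}}
\allowdisplaybreaks

\title{Design-Adaptive Transfer Learning for\\ Nonparametric Contextual Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller entering a new market often holds records from other markets, whose customers and prices cover the new problem unevenly. For Lipschitz reward functions under covariate shift, \citet{wang2025} summarised this coverage by a transfer exponent and an exploration coefficient. They found the worst-case regret up to a logarithmic factor, using an algorithm tuned to both quantities. We determine the minimax regret up to constants for \emph{each} source and target design, with no regularity condition on the distributions involved. The regret is the integral of an explicit critical radius, and one algorithm attains it for all designs without knowing the design, the horizon or the Lipschitz constant. On the class studied by Wang et al., this identifies the exact logarithmic factor and sharpens both their upper and their lower bound. On particular designs, including those in their simulations, the improvement can be polynomial. The results also cover multiple sources and posterior drift of known maximal size.
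\end{abstract}

\section{Introduction}

In contextual dynamic pricing, a seller sees the features of each arriving customer, posts a price and learns only the revenue earned at that price. Prices must therefore be tried before they can be assessed. This is especially costly when the revenue model is nonparametric \citep[e.g.][]{slivkins2014, chen2021}, because the trials must be repeated in every region of the covariate space.

Records from related markets can replace some of these trials. Such transfer has been studied for pricing with linear demand \citep{bu2022}, for pricing under structured utility models \citep{zhang2025, chen2026} and for nonparametric contextual bandits with finitely many arms \citep{suk2021, cai2024}. The closest work to ours is \citet{wang2025}, which treats continuous prices and a Lipschitz reward function under covariate shift. With $d$ covariates, $n_Q$ target customers and $n_P$ source observations, its Theorem~1 bounds the regret of the TLDP algorithm by a constant multiple of
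\begin{equation}\label{eq-old}
n_Q (n_Q+\tilde n)^{-\frac1{d+3}}\log^{\frac1{d+3}}(n_Q+\tilde n),
\qquad \tilde n=(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}.
\end{equation}
Its Theorem~2 gives the same expression, without the logarithm, as a lower bound. Here $\gamma$ is the transfer exponent of \citet{kpotufe2021}, and the exploration coefficient $\kappa$ is essentially the smallest conditional density of the source prices. To our knowledge, these remain the best bounds for this problem.

They leave several questions open. The two bounds differ by a logarithm, and TLDP needs to know $\gamma$, $\kappa$, $n_Q$ and a bound on the Lipschitz constant. More importantly, $\gamma$ and $\kappa$ describe only the worst-covered point. If the source price density vanishes at a single price, then $\kappa=0$ and \eqref{eq-old} assigns no value to the source data, however plentiful. We ask instead for the smallest regret achievable with the design that the seller actually faces.

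\subsection{List of contributions}

Firstly, we show that for every design the minimax regret is of order $\sum_{t=1}^{n_Q}\E\rho(X_t)$, where $X_t$ is the $t$th target covariate and $\rho$ is the critical radius of Definition~\ref{def-rho}. The upper and lower bounds (Theorems~\ref{thm-upper} and~\ref{thm-lower}) agree up to a factor depending only on $d$ and the Lipschitz constant.

Secondly, the upper bound is attained by a single algorithm with no tuning parameters. Under covariate shift, its only input is the source dataset.

Thirdly, on the class of \citet{wang2025}, we show that the minimax regret is of the exact order
\[
n_Q (n_Q+\tilde n)^{-\frac1{d+3}}\log^{\frac1{d+3+\gamma}}\Big(e+\frac{\tilde n}{n_Q}\Big).
\]
Thus neither of the earlier bounds is tight in general. We also give simple designs on which our regret is smaller than \eqref{eq-old} by a polynomial factor.

Finally, we obtain the minimax rate with several sources whose reward functions may differ from the target's, up to known bounds. Adaptation, multiple sources and posterior drift are the three directions left open by \citet[Section~6]{wang2025}.

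\subsection{Notation and organization}

Let $\X=[0,1]^d$ with $d\ge1$, and let $\mathcal Z=\X\times[0,1]$. We write $\|\cdot\|$ for the $\ell_\infty$-norm, and $B_\X(x,r)$ and $B(z,r)$ for closed balls in $\X$ and $\mathcal Z$. Let $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Halving all sides of $\X$ repeatedly gives nested partitions into dyadic cubes. The collection of these cubes is $\mathcal A$, and $A\in\mathcal A$ has side length $r(A)$ and centre $c(A)$.

Section~\ref{sec-model} sets out the model and Section~\ref{sec-alg} the algorithm. Section~\ref{sec-minimax} states the regret bounds, Section~\ref{sec-ex} evaluates them on two designs and Section~\ref{sec-conc} concludes. Proofs are in the Appendices.

\section{Problem formulation}\label{sec-model}

The seller starts with a source dataset $\mathcal D^P=\{(X_i^P,p_i^P,Y_i^P)\}_{i=1}^{n_P}$ of $n_P\ge0$ independent triplets. The pair $Z_i^P=(X_i^P,p_i^P)$ has distribution $\mu_i$ on $\mathcal Z$. The revenue $Y_i^P\in[0,1]$ satisfies $\E(Y_i^P\mid Z_i^P)=f_i^P(Z_i^P)$.

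The target covariates $X_t\sim Q_t$, $t\in[n_Q]$, are independent of each other and of $\mathcal D^P$. At time $t$ the seller sees $X_t$, chooses $p_t\in[0,1]$ using all data observed so far, and receives $Y_t\in[0,1]$. Given $\mathcal D^P$, the covariate sequence, the prices up to time $t$ and the earlier revenues, $Y_t$ has mean $f(X_t,p_t)$. The regret of a possibly randomised policy $\pi$ is
\[
R_\pi(n_Q)=\sum_{t=1}^{n_Q}\E\{f^*(X_t)-f(X_t,p_t)\},\qquad f^*(x)=\max_{p\in[0,1]}f(x,p).
\]

\begin{assumption}\label{ass-lip}
The function $f\colon\mathcal Z\to[0,1]$ satisfies $|f(z)-f(z')|\le\Lip\|z-z'\|$ for all $z,z'\in\mathcal Z$, where $\Lip>0$.
\end{assumption}

\begin{assumption}\label{ass-drift}
There are known $\delta_1,\dots,\delta_{n_P}\ge0$ such that $\sup_z|f_i^P(z)-f(z)|\le\delta_i$ for all $i$.
\end{assumption}

We call $\mathfrak D=(\{Q_t\},\{\mu_i\},\{\delta_i\})$ the \emph{design}. The distributions are arbitrary, and point masses give deterministic designs. The covariate shift model of \citet{wang2025} is the case $Q_t\equiv Q_X$, $\mu_i\equiv\mu$ and $\delta_i\equiv0$.

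The design enters our results through the expected counts
\[
\nu=\sum_{t=1}^{n_Q}Q_t\quad\text{and}\quad M(x,p,r)=\sum_{i=1}^{n_P}\one\{\delta_i\le r\}\,\mu_i\big(B((x,p),r)\big).
\]

\begin{definition}[Critical radius]\label{def-rho}
For $x\in\X$ and $r>0$, let
\[
U(x,r)=\frac1r\int_0^1\exp\{-r^2M(x,p,r)\}\dd p.
\]
We say that $r$ is feasible at $x$ if
\begin{equation}\label{eq-feasible}
U(x,r)\le\max\big\{1/2,\ r^2\nu(B_\X(x,r))\big\}.
\end{equation}
The critical radius $\rho(x)$ is the smallest $r$ that is feasible at $x$.
\end{definition}

Lemma~\ref{lem-rho} shows that $\rho$ is well defined, takes values in $(0,1]$ and is $1$-Lipschitz. To interpret it, note that at resolution $r$ there are about $1/r$ distinct prices. A price with $m$ nearby source observations is misjudged by order $r$ with probability roughly $\exp(-r^2m)$. Hence $U(x,r)$ counts the prices that the source leaves unresolved. Testing one price takes about $r^{-2}$ customers, so $r^2\nu(B_\X(x,r))$ counts the prices that the seller can test near $x$. Condition \eqref{eq-feasible} asks that either no price is left unresolved, or all unresolved prices can be tested.

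\section{Transfer learning algorithm}\label{sec-alg}

Algorithm~\ref{alg} describes the Coverage-Adaptive Pricing (CAP) policy. It assigns each customer to a dyadic cube and runs a separate bandit in each cube, as in \citet{perchet2013} and \citet{slivkins2014}. Choosing the cube from covariate counts follows \citet{suk2021}. The new ingredient is the threshold \eqref{eq-omega}, paired with an index whose exploration cost matches it up to a constant.

\begin{algorithm}[ht]
\caption{Coverage-Adaptive Pricing (CAP)}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{INPUT:} source dataset $\mathcal D^P$ and drift bounds $\{\delta_i\}$ (all zero under covariate shift)
\For{$t=1,2,\dots$}
\State Observe $X_t$ and set $A_t\leftarrow\X$
\While{the child $A'$ of $A_t$ containing $X_t$ has $N_t(A')\ge\omega(A')$} \Comment{See \eqref{eq-omega}}
\State $A_t\leftarrow A'$
\EndWhile
\State $j_t\leftarrow$ the smallest element of $\argmax_{j\in[1/r(A_t)]}I_t(A_t,j)$ \Comment{See \eqref{eq-index}}
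\State Post $p_t=q_{j_t}(A_t)$ and append $Y_t$ to the list of $(A_t,j_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Use of the source data.}
A cube $A$ with side $r=r(A)$ carries the prices $q_j(A)=(j-1/2)r$, $j\in[1/r]$. Each pair $(A,j)$ keeps a list of revenues. Initially this list holds the $Y_i^P$ for which
\[
\|Z_i^P-(c(A),q_j(A))\|\le 3r/2\quad\text{and}\quad\delta_i\le r.
\]
Let $m_j(A)$ be its initial length.

\medskip\noindent\textbf{Partitioning.}
Let $N_t(A)=|\{u\le t\colon X_u\in A\}|$, and define
\begin{equation}\label{eq-omega}
\widehat U(A)=\sum_{j=1}^{1/r}\exp\{-r^2m_j(A)\},\qquad
\omega(A)=r^{-2}\,\widehat U(A)\,\one\{\widehat U(A)>1/2\}.
\end{equation}
A cube can be used only once $N_t(A)\ge\omega(A)$, which is an empirical version of \eqref{eq-feasible}. The root always meets this condition, since $\omega(\X)\le1$. If $r\le(1/4)\wedge(n_P+t)^{-1/2}$, then $\widehat U(A)\ge4/e$ and $\omega(A)>t$. The inner loop therefore stops after $O(1+\log(n_P+t))$ steps.

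\medskip\noindent\textbf{Pricing within a cube.}
Suppose that before time $t$ the list of $(A,j)$ has length $s$ and average $v$. Set $I_t(A,j)=\infty$ if $s=0$, and otherwise
\begin{equation}\label{eq-index}
I_t(A,j)=v+b_r(s),\qquad b_r(s)=r\,(r^2s)^{-3/4}.
\end{equation}
Pooling old and new rewards in an optimistic index goes back to \citet{shivaswamy2012}. As in the MOSS policy \citep{audibert2009}, the bonus only controls the \emph{expected} underestimation of the best price, which avoids a logarithm of the horizon.

\section{Minimax optimality}\label{sec-minimax}

We first bound the regret of CAP.

\begin{theorem}\label{thm-upper}
Under Assumptions~\ref{ass-lip} and~\ref{ass-drift}, for every design and every $n_Q\ge1$, the policy $\pi$ of Algorithm~\ref{alg} satisfies
\[
R_\pi(n_Q)\le C_d\,(1+\Lip)\int_\X\rho\dd\nu,
\]
where $C_d>0$ depends only on $d$.
\end{theorem}

\begin{remark}
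An unhelpful source cannot worsen the target-only rate. Since $U(x,r)\le1/r$, a cube of side $r\le1$ containing a point with $\rho>r$ has $\nu$-mass below $r^{-3}$. Hence $\nu(\rho>r)\le n_Q\wedge(2^dr^{-d-3})$. Integrating over $r$ gives $\int\rho\dd\nu\le(1+2^d)n_Q^{(d+2)/(d+3)}$ for every design.
\end{remark}

The next result shows that no policy does better on any design, even a policy built for that design.

\begin{theorem}\label{thm-lower}
Fix any design $\mathfrak D$. Let $\mathcal I(\mathfrak D,\Lip)$ be the class of problems with this design that satisfy Assumptions~\ref{ass-lip} and~\ref{ass-drift}. Then
\[
\inf_\pi\sup_{I\in\mathcal I(\mathfrak D,\Lip)}R_{\pi,I}(n_Q)\ge c_d\,(1\wedge\Lip)\int_\X\rho\dd\nu,
\]
where $c_d>0$ depends only on $d$. The infimum may include policies that know $\mathfrak D$ and see $X_1,\dots,X_{n_Q}$ in advance.
\end{theorem}

The hard instances are posted-price problems. Reading $p$ as a label for the monetary price $(1+p)/2$, the revenue is this price times a purchase indicator, and the purchase probability is non-increasing in $p$.

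We now specialise to the setting of \citet{wang2025}. Let $Q_t\equiv Q_X$ and $\mu_i\equiv\mu$, and let $P_X$ be the covariate marginal of $\mu$. For $\gamma\in[0,\infty)$, $\kappa\in[0,1]$ and $c_\gamma,c_Q\in(0,1]$, their analysis uses the conditions
\begin{equation}\label{eq-transfer}
Q_X(B_\X(x,r))\ge c_Qr^d,\qquad P_X(B_\X(x,r))\ge c_\gamma r^\gamma Q_X(B_\X(x,r))
\end{equation}
for $x\in\mathrm{supp}(Q_X)$ and $r\in(0,1]$, and
\begin{equation}\label{eq-explore}
\mu\big(B_\X(x,r)\times[p-r,p+r]\big)\ge2\kappa r\,P_X(B_\X(x,r))
\end{equation}
for $x\in\mathrm{supp}(P_X)$, $r\in(0,1/2]$ and $p\in[r,1-r]$.

\begin{corollary}\label{cor-single}
Consider all problems satisfying Assumption~\ref{ass-lip}, \eqref{eq-transfer} and \eqref{eq-explore}, with $f_i^P\equiv f$. The minimax regret over this class and the worst-case regret of CAP are both of order
\[
n_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}^{-\frac1{d+3}}
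\log^{\frac1{d+3+\gamma}}\bigg\{e+\frac{(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}}{n_Q}\bigg\},
\]
up to constants depending only on $d$, $\Lip$, $c_\gamma$ and $c_Q$.
\end{corollary}

The lower bound uses a uniform $Q_X$, so it also holds under the additional condition $Q_X(B_\X(x,r))\lesssim r^d$ imposed by \citet{wang2025}. When $\tilde n\lesssim n_Q$, the logarithm in \eqref{eq-old} disappears. When $\tilde n/n_Q\to\infty$, a logarithm is unavoidable, so the rate in their lower bound cannot be attained. In this regime the target customers are too few to recheck every price that looks good in the source data by chance. The exponent of the necessary logarithm is smaller than that in \eqref{eq-old} whenever $\gamma>0$.

\begin{corollary}\label{cor-multi}
Let $Q_t\equiv Q_X$ and suppose that $\mathcal D^P$ consists of $J$ sources. Source $k$ has $n_{P,k}$ identically distributed observations with drift bound $\Delta_k$, and satisfies \eqref{eq-transfer} and \eqref{eq-explore} with $(\gamma,\kappa)=(\gamma_k,\kappa_k)$. Put
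\[
\tilde n_k=(\kappa_kn_{P,k})^{\frac{d+3}{d+3+\gamma_k}},\qquad
r_k=\bigg\{\frac{\log(e+\tilde n_k/n_Q)}{\kappa_kn_{P,k}}\bigg\}^{\frac1{d+3+\gamma_k}},\qquad
r_*=n_Q^{-\frac1{d+3}}\wedge\min_{k\in[J]}(r_k\vee\Delta_k),
\]
with $r_k=\infty$ if $\kappa_kn_{P,k}=0$. Under Assumptions~\ref{ass-lip} and~\ref{ass-drift}, CAP has regret at most $Cn_Qr_*$. The minimax regret over this class is at least $cJ^{-1/(d+3)}n_Qr_*$. The constants $C,c>0$ depend only on $d$, $\Lip$, $c_\gamma$ and $c_Q$.
\end{corollary}

For finitely many arms and no covariates, \citet{cheung2024} and \citet{sentenac2025} obtained bounds for arbitrary offline sample sizes that match up to logarithmic factors. Theorems~\ref{thm-upper} and~\ref{thm-lower} give a result of this kind with covariates and continuous prices, and without the logarithmic gap. Appendix~\ref{app-compare} contains further comparisons.

\section{Examples}\label{sec-ex}

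Corollary~\ref{cor-single} describes the worst design in a class. Simple designs can be much easier, and CAP benefits from this automatically.

\begin{proposition}\label{prop-ex}
Let $Q_t\equiv Q_X$ be uniform on $\X$, $\mu_i\equiv\mu$, $\delta_i\equiv0$ and $n_P\ge1$. Suppose that Assumptions~\ref{ass-lip} and~\ref{ass-drift} hold.
\begin{enumerate}
\item[(i)] Let $P_X$ have density proportional to $\|x-x^*\|^\gamma$, where $x^*=(1/2,\dots,1/2)$ and $0\le\gamma<d(d+3)$, and let \eqref{eq-explore} hold. Then the regret of CAP is at most
\[
Cn_Q(n_Q+\kappa n_P)^{-\frac1{d+3}}\log^{\frac1{d+3}}(e+\kappa n_P/n_Q),
\]
where $C$ depends only on $d$, $\gamma$ and $\Lip$.
\item[(ii)] Let $\mu$ have density $(1+\alpha)p^\alpha$ on $\mathcal Z$, where $\alpha>0$. Then the minimax regret and the worst-case regret of CAP are both of order
\[
n_Q\Big\{n_Q+n_Q^{\frac\alpha{1+\alpha}}n_P^{\frac1{1+\alpha}}+n_P^{\frac{d+3}{d+3+\alpha}}\Big\}^{-\frac1{d+3}},
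\]
up to constants depending only on $d$, $\alpha$ and $\Lip$.
\end{enumerate}
\end{proposition}

Part (i) covers the source and target distributions simulated by \citet{wang2025}. Their transfer exponent is $\gamma$, yet $\gamma$ does not affect the rate. For instance, take $d\ge2$, $\gamma=d+3$ and $\kappa n_P=n_Q^2$. Ignoring logarithms, \eqref{eq-old} is $n_Q^{(d+2)/(d+3)}$, whereas CAP achieves $n_Q^{(d+1)/(d+3)}$.

In part (ii) we have $\kappa=0$, so \eqref{eq-old} shows no gain from transfer. In fact there is a gain as soon as $n_P\gg n_Q$. The scale-dependent coefficient in Remark~1 of \citet{wang2025} recovers the first and third terms in the braces, up to logarithms, but not the second. The second term dominates when $n_Q\ll n_P\ll n_Q^{(d+3+\alpha)/(d+2)}$. There the source resolves most prices and the target customers are spent on the rest, so the two samples together give a better rate than either alone.

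\section{Conclusion}\label{sec-conc}

We have shown that the critical radius determines the minimax regret of Lipschitz contextual pricing for every design, and that one algorithm attains this regret for all designs.

The results have some limitations. The constants are exponential in $d$ and have not been optimised, and we have not evaluated CAP numerically. The source triplets are independent, which excludes records produced by a learning algorithm. Under posterior drift, the bounds $\delta_i$ are inputs; for finitely many arms, \citet{cheung2024} show that some information of this kind is needed. Finally, optimality is in the worst case over Lipschitz reward functions. The corresponding theory under concavity or higher smoothness remains open.

\begin{thebibliography}{99}
\bibitem[Audibert and Bubeck(2009)]{audibert2009} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
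\bibitem[Auer et al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Bu et al.(2022)]{bu2022} J. Bu, D. Simchi-Levi and Y. Xu. Online pricing with offline data: phase transition and inverse square law. \emph{Management Science}, 2022. arXiv:1910.08693.
\bibitem[Cai et al.(2024)]{cai2024} C. Cai, T. T. Cai and H. Li. Transfer learning for contextual multi-armed bandits. \emph{Annals of Statistics}, 2024. arXiv:2211.12612.
\bibitem[Chandak et al.(2026)]{chandak2026} K. Chandak, V. Tkachuk, X. Tan and C. Szepesv\'ari. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
\bibitem[Chen et al.(2026)]{chen2026} E. Chen, X. Chen and Y. Zhang. Transfer learning for contextual joint assortment-pricing under cross-market heterogeneity. arXiv:2603.18114, 2026.
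\bibitem[Chen and Gallego(2021)]{chen2021} N. Chen and G. Gallego. Nonparametric pricing analytics with customer covariates. \emph{Operations Research}, 2021.
\bibitem[Cheung and Lyu(2024)]{cheung2024} W. C. Cheung and L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. \emph{ICML}, 2024. Extended version: arXiv:2405.02594.
\bibitem[Ekeland(1974)]{ekeland1974} I. Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 1974.
\bibitem[Gur and Momeni(2022)]{gur2022} Y. Gur and A. Momeni. Adaptive sequential experiments with unknown information arrival processes. \emph{Manufacturing \& Service Operations Management}, 2022.
\bibitem[Kleinberg and Leighton(2003)]{kleinberg2003} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem[Kpotufe and Martinet(2021)]{kpotufe2021} S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. \emph{Annals of Statistics}, 2021.
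\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Pathak et al.(2022)]{pathak2022} R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. \emph{ICML}, 2022.
\bibitem[Perchet and Rigollet(2013)]{perchet2013} V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 2013.
\bibitem[Schmidt-Hieber and Zamolodtchikov(2022)]{schmidt2022} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003, 2022.
\bibitem[Sentenac et al.(2025)]{sentenac2025} F. Sentenac, I. Lee and C. Szepesv\'ari. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.
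\bibitem[Shivaswamy and Joachims(2012)]{shivaswamy2012} P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. \emph{AISTATS}, 2012.
\bibitem[Slivkins(2014)]{slivkins2014} A. Slivkins. Contextual bandits with similarity information. \emph{Journal of Machine Learning Research}, 2014.
\bibitem[Suk and Kpotufe(2021)]{suk2021} J. Suk and S. Kpotufe. Self-tuning bandits over unknown covariate-shifts. \emph{ALT}, 2021. arXiv:2007.08584.
\bibitem[Wang et al.(2025)]{wang2025} F. Wang, F. Jiang, Z. Zhao and Y. Yu. Transfer learning for nonparametric contextual dynamic pricing. \emph{ICML}, PMLR 267:63211--63244, 2025. arXiv:2501.18836.
\bibitem[Zamolodtchikov(2026)]{zamo2026} P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\bibitem[Zhang et al.(2025)]{zhang2025} Y. Zhang, E. Chen and Y. Yan. Transfer faster, price smarter: minimax dynamic pricing under cross-market preference shift. \emph{NeurIPS}, 2025. arXiv:2505.17203.
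\end{thebibliography}

\appendix
\section*{Appendices}

Appendix~\ref{app-compare} relates our bounds to earlier ones. Appendices~\ref{app-upper} and~\ref{app-lower} prove Theorems~\ref{thm-upper} and~\ref{thm-lower}, and Appendix~\ref{app-cor} proves their consequences.

\section{Comparisons with existing bounds}\label{app-compare}

\begin{itemize}
\item Without source data, \citet{slivkins2014} obtains the rate $n_Q^{(d+2)/(d+3)}$ up to a logarithm. Running MOSS on a fixed grid removes that logarithm, so we claim no novelty for this case.
\item \citet{suk2021} adapt to an unknown transfer exponent when the earlier data were collected by the learner itself, and \citet{cai2024} treat pre-collected data. Both have finitely many arms and prove optimality over classes of designs. Both also exploit margin conditions, which we do not consider.
\item \citet{cheung2024} use known bias bounds for offline data, as we do in Assumption~\ref{ass-drift}. \citet{chandak2026} study partial offline coverage in linear bandits. Sums of exponentials of auxiliary sample counts appear in the gap-dependent bounds of \citet{gur2022}, where the sum runs over time rather than over actions.
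\item In Lipschitz regression, \citet{schmidt2022} describe local rates by a design-dependent spread function, of which $\rho$ is an analogue for pricing. \citet{pathak2022} show that the transfer exponent can be pessimistic in regression. Regression rates involving products of the two sample sizes, as in Proposition~\ref{prop-ex}(ii), are studied by \citet{zamo2026}.
\end{itemize}

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

The main argument is in Appendix~\ref{app-upper-main} and the lemmas it uses are in Appendix~\ref{app-upper-aux}.

\subsection{Proof of Theorem \ref{thm-upper}}\label{app-upper-main}

\begin{proof}
Let $\mathcal G$ be the $\sigma$-algebra generated by $\{Z_i^P\}_{i\le n_P}$ and $\{X_t\}_{t\le n_Q}$. The selected cubes $A_t$ do not depend on any revenue, so they are $\mathcal G$-measurable. Write
\[
N(A)=N_{n_Q}(A),\qquad T(A)=|\{t\le n_Q\colon A_t=A\}|,\qquad \Psi(A)=r(A)\{N(A)\wedge\omega(A)\}.
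\]

\medskip\noindent\textbf{Step 1. Regret decomposition.}
By Lemma~\ref{lem-cube}, with $C_1=4\Lip+14$,
\[
R_\pi(n_Q)\le C_1\,\E\sum_{A\colon T(A)>0}r(A)\{T(A)+\omega(A)\}.
\]
If $T(A)>0$, then $\omega(A)\le N(A)$, so $r(A)\omega(A)=\Psi(A)$.

To bound $\sum_Ar(A)T(A)=\sum_tr(A_t)$, charge time $t$ to the child $A'$ of $A_t$ that contains $X_t$. Then $r(A_t)=2r(A')$ and $N_t(A')<\omega(A')$. At the times charged to $A'$, the count $N_t(A')$ takes distinct positive integer values. There are therefore at most $N(A')\wedge\omega(A')$ such times, and $\sum_tr(A_t)\le2\sum_{A'}\Psi(A')$. Thus
\begin{equation}\label{eq-decomp}
R_\pi(n_Q)\le3C_1\sum_{A\in\mathcal A}\E\Psi(A).
\end{equation}
Call $A$ \emph{small} if $r(A)<2\rho(x)$ for all $x$ in the closure of $A$, and \emph{large} otherwise.

\medskip\noindent\textbf{Step 2. Small cubes.}
We have $\E\Psi(A)\le r(A)\nu(A)$. Each $x$ lies in one cube of each side length, and the dyadic numbers below $2\rho(x)$ sum to at most $4\rho(x)$. Hence
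\begin{equation}\label{eq-small}
\sum_{A\text{ small}}\E\Psi(A)\le4\int\rho\dd\nu.
\end{equation}

\medskip\noindent\textbf{Step 3. Large cubes.}
Fix a large cube $A$. Write $r=r(A)$ and $A^+=B_\X(c(A),3r/2)$. We show that
\begin{equation}\label{eq-large}
\E\Psi(A)\le\frac2r\int_{A^+}\rho^2\,\one\{\rho\le3r/2\}\dd\nu.
\end{equation}

\noindent\textbf{Step 3.1. A nearby point at which $\rho$ is stable.}
We use the selection device of \citet{ekeland1974}. Let $x$ minimise $\rho$ over the closure of $A$, so that $\rho(x)\le r/2$. Let $y$ minimise $\rho$ over the non-empty compact set
\[
F=\{y'\in\X\colon\|y'-x\|+2\rho(y')\le2\rho(x)\},
\]
and put $\sigma=\rho(y)$. Then $\sigma\le\rho(x)\le r/2$ and $\|y-x\|+\sigma\le r$, so $B_\X(y,\sigma)\subset A^+$.

A point $y'\in B_\X(y,\sigma)$ with $\rho(y')<\sigma/2$ would satisfy $\|y'-x\|+2\rho(y')\le\|y-x\|+2\sigma$. It would then belong to $F$, contradicting the choice of $y$. Together with Lemma~\ref{lem-rho}, this gives
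\begin{equation}\label{eq-stable}
\sigma/2\le\rho\le2\sigma\le r\ \text{ on }B_\X(y,\sigma),\qquad \sigma\le\rho\le3r/2\ \text{ on }A.
\end{equation}

\noindent\textbf{Step 3.2. The expectation of $\widehat U(A)$.}
Let $\bar m_j=\E m_j(A)$. The count $m_j(A)$ is a sum of independent indicators, and $1-e^{-r^2}\ge r^2/2\ge2\sigma^2$. Therefore
\[
\E e^{-r^2m_j(A)}\le\exp\{-(1-e^{-r^2})\bar m_j\}\le e^{-2\sigma^2\bar m_j}.
\]
If $|p-q_j(A)|\le r/2$, then $B((y,p),\sigma)\subset B((c(A),q_j(A)),3r/2)$. Since also $\sigma\le r$, we have $\bar m_j\ge M(y,p,\sigma)$. Averaging over these $p$ and summing over $j$ gives
\[
\sum_je^{-\sigma^2\bar m_j}\le\frac\sigma rU(y,\sigma)=:\eta.
\]
Each term of this sum lies in $[0,1]$, so the sum of their squares is at most $\eta\wedge\eta^2$. Hence $\E\widehat U(A)\le\eta\wedge\eta^2$.

\medskip\noindent\textbf{Step 3.3. Proof of \eqref{eq-large}.}
Since $\sigma$ is feasible at $y$, there are two cases. If $U(y,\sigma)\le\sigma^2\nu(B_\X(y,\sigma))$, then by \eqref{eq-stable} and $\sigma\le r/2$,
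\[
\E\Psi(A)\le\frac{\E\widehat U(A)}r\le\frac{\sigma^3}{r^2}\nu(B_\X(y,\sigma))\le\frac2r\int_{B_\X(y,\sigma)}\rho^2\dd\nu.
\]
Otherwise $U(y,\sigma)\le1/2$. The variables $N(A)$ and $\widehat U(A)$ are independent, so Markov's inequality and \eqref{eq-stable} give
\[
\E\Psi(A)\le r\nu(A)\P\{\widehat U(A)>1/2\}\le2r\nu(A)\eta^2\le\frac{\sigma^2\nu(A)}{2r}\le\frac1{2r}\int_A\rho^2\dd\nu.
\]
In both cases the domain of integration lies in $A^+\cap\{\rho\le3r/2\}$. This proves \eqref{eq-large}.

\medskip\noindent\textbf{Step 4. Summation.}
For each side length, a point $x$ lies in at most $4^d$ of the sets $A^+$. The sum of $1/r$ over dyadic $r\ge2\rho(x)/3$ is at most $3/\rho(x)$. By \eqref{eq-large}, the large cubes contribute at most $6\cdot4^d\int\rho\dd\nu$ to the sum in \eqref{eq-decomp}. Adding \eqref{eq-small} yields
\[
R_\pi(n_Q)\le3(4\Lip+14)(4+6\cdot4^d)\int\rho\dd\nu.\qedhere
\]
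\end{proof}

\subsection{Auxiliary results}\label{app-upper-aux}

\begin{lemma}\label{lem-rho}
The radii feasible at $x$ form an interval $[\rho(x),\infty)$ with $0<\rho(x)\le1$. Moreover, $|\rho(x)-\rho(x')|\le\|x-x'\|$.
\end{lemma}

\begin{proof}
Let $r$ be feasible at $x$ and let $r'\ge r+\|x-x'\|$. Then $M(x',p,r')\ge M(x,p,r)$ for all $p$, and $B_\X(x',r')\supset B_\X(x,r)$. Hence $r'$ is feasible at $x'$. Taking $x'=x$ shows that the feasible radii form a half-line.

This half-line contains $1$, because $U(x,1)\le1\le\nu(\X)$. It excludes all small $r$, because $U(x,r)\ge r^{-1}e^{-r^2n_P}$. It is closed, because balls are closed and so both sides of \eqref{eq-feasible} are right-continuous in $r$. Finally, taking $r=\rho(x)$ above gives $\rho(x')\le\rho(x)+\|x-x'\|$.
\end{proof}

\begin{lemma}\label{lem-cube}
For every $A\in\mathcal A$,
\[
\E\bigg[\sum_{t\le n_Q\colon A_t=A}\{f^*(X_t)-f(X_t,p_t)\}\,\bigg|\,\mathcal G\bigg]\le(4\Lip+14)\,r(A)\{T(A)+\omega(A)\}.
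\]
\end{lemma}

\begin{proof}
We separate underestimation from overestimation, as in the analysis of MOSS \citep[Chapter~9]{lattimore2020}. All probabilities are conditional on $\mathcal G$. Write $r=r(A)$, $m_j=m_j(A)$, $\widehat U=\widehat U(A)$, $b=b_r$ and $\theta_j=f(c(A),q_j(A))$. Let $j^*$ maximise $\theta_j$.

\medskip\noindent\textbf{Step 1. Concentration.}
Each entry of the list of $(A,j)$ has conditional mean $f_i^P(Z_i^P)$ or $f(X_t,p_t)$. This mean is within $\beta=(3\Lip/2+1)r$ of $\theta_j$. Let $S_{j,s}$ be the sum of the first $s$ entries, each centred at its conditional mean, with zero increments after the final entry.

Whether a revenue joins the list is decided before that revenue is seen, and revenues lie in $[0,1]$. By Hoeffding's lemma, $\exp(\lambda S_{j,s}-\lambda^2s/8)$ is therefore a supermartingale in $s$ for each real $\lambda$. By Ville's inequality, it ever reaches $e^a$ with probability at most $e^{-a}$. The choices $\lambda=-4u/k$ and $\lambda=4u$ give, for $u>0$ and integers $k\ge1$,
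\begin{equation}\label{eq-ville}
\P\Big\{\max_{s\le k}(-S_{j,s})\ge u\Big\}\le e^{-2u^2/k},\qquad
\P\{\exists s\ge k\colon S_{j,s}\ge su\}\le e^{-2ku^2}.
\end{equation}
Integrating the second bound,
\begin{equation}\label{eq-over}
\E\sup_{s\ge k}(S_{j,s}/s-r)_+\le\int_0^\infty e^{-2k(r+u)^2}\dd u\le\sqrt{\frac\pi{8k}}\,e^{-2kr^2}.
\end{equation}

\noindent\textbf{Step 2. Underestimation of the best price.}
Let $\zeta=\sup_{s\ge1}\{-S_{j^*,s}/s-b(s)\}_+$. For $l\ge0$ and $k=2^l$, put $z_l=kb(k)^2=(r^2k)^{-1/2}$. If $-S_{j^*,s}/s-b(s)>u$ for some $s\in(k/2,k]$, then $-S_{j^*,s}\ge k\{b(k)+u\}/2$. By \eqref{eq-ville}, this has probability at most $\exp(-z_l/2-ku^2/2)$. We integrate over $u>0$, sum over $l$ and use $z_l-z_{l+1}=(1-2^{-1/2})z_l$ to obtain
\[
\E\zeta\le\sqrt{\pi/2}\;r\sum_{l\ge0}z_le^{-z_l/2}\le\frac{\sqrt{\pi/2}}{1-2^{-1/2}}\,r\int_0^\infty e^{-z/2}\dd z\le9r.
\]

\noindent\textbf{Step 3. Regret in one round.}
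Suppose that $A_t=A$ and $j_t=j$, and that the list of $(A,j)$ has length $s\ge1$. The largest index is then finite, so every list of $A$ is non-empty, and
\[
\theta_{j^*}-\beta-\zeta\le I_t(A,j^*)\le I_t(A,j)\le\theta_j+\beta+S_{j,s}/s+b(s).
\]
Assumption~\ref{ass-lip} gives $f^*(X_t)-f(X_t,p_t)\le\theta_{j^*}-\theta_j+\Lip r$. Hence
\begin{equation}\label{eq-round}
f^*(X_t)-f(X_t,p_t)\le(4\Lip+4)r+\zeta+(S_{j,s}/s-r)_++\{b(s)-r\}_+.
\end{equation}
Over all rounds assigned to $A$, the first two terms contribute at most $(4\Lip+13)rT(A)$ in expectation. We bound the remaining regret in two cases.

\medskip\noindent\textbf{Case 1: $\widehat U\le1/2$.}
Here $r^2m_j\ge\log2$ for every $j$. No list is empty, and $b(s)\le(\log2)^{-3/4}r\le3r/2$ for $s\ge m_j$. By \eqref{eq-over},
\[
\E\max_j\sup_{s\ge m_j}(S_{j,s}/s-r)_+\le\sum_jre^{-r^2m_j}\le r/2.
\]
The last two terms of \eqref{eq-round} thus contribute at most $rT(A)$, which proves the claim.

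\medskip\noindent\textbf{Case 2: $\widehat U>1/2$.}
Each pair $(j,s)$ occurs in at most one round, and only if $s\ge m_j$. Rounds with $s=0$ cost at most $|\{j\colon m_j=0\}|\le\widehat U/r$ in total. For the other rounds, \eqref{eq-over} gives
\[
\sum_{s\ge m_j\vee1}\E(S_{j,s}/s-r)_+\le e^{-r^2m_j}\sqrt{\pi/8}\int_0^\infty s^{-1/2}e^{-r^2s}\dd s\le\frac2re^{-r^2m_j}.
\]
Next, $\{b(s)-r\}_+$ vanishes for $s\ge r^{-2}$, and $\sum_{1\le s\le r^{-2}}b(s)\le4/r$. Therefore
\[
\sum_{s\ge m_j\vee1}\{b(s)-r\}_+\le\frac4r\one\{r^2m_j<1\}\le\frac{11}re^{-r^2m_j}.
\]
Summing over $j$, the remaining regret is at most $14\widehat U/r=14r\omega(A)$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{app-lower}

We hide one good price in each of several covariate balls. This follows the constructions of \citet{auer2002} and, for posted prices, \citet{kleinberg2003}. Here the sizes of the balls follow $\rho$, and the prior on the good price is tilted towards prices with few source observations. The tilt cancels the source's contribution to the second moment of the likelihood ratio.

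\subsection{Proof of Theorem \ref{thm-lower}}

\begin{proof}
\textbf{Step 1. Constructing the instances.}
Take $x_1,\dots,x_L$ from Lemma~\ref{lem-pack}, and set
\[
s_l=\rho(x_l)/2,\qquad h_l=s_l/16,\qquad K_l=\lceil1/h_l\rceil,\qquad\epsilon=\Lip\wedge(1/8).
\]
The balls $B_\X(x_l,2h_l)$ are disjoint. Partition $[0,1]$ into intervals $H_{l,a}$, $a\in[K_l]$, of length $1/K_l\in[h_l/2,h_l]$ and with midpoints $q_{l,a}$. Define
\[
g_{l,a}(x,p)=\epsilon\Big[\min\big\{2h_l-\|x-x_l\|,\ (2K_l)^{-1}-|p-q_{l,a}|\big\}\Big]_+.
\]
This function is $\epsilon$-Lipschitz, is at most $\epsilon h_l/2$ and vanishes outside $B_\X(x_l,2h_l)\times H_{l,a}$. For $\mathbf a\in\prod_l[K_l]$, let
\[
f=\frac14+\sum_{l=1}^Lg_{l,a_l},\qquad f_i^P=\frac14+\sum_{l=1}^L\one\{\delta_i\le s_l\}\,g_{l,a_l}.
\]
A revenue with mean $v$ at price $p$ is drawn as $\bar p\cdot\mathrm{Bernoulli}(v/\bar p)$, where $\bar p=(1+p)/2$.

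The summands are non-negative with disjoint supports, so each sum is also a maximum and is $\epsilon$-Lipschitz. A bump omitted from $f_i^P$ has height at most $s_l<\delta_i$. Both assumptions therefore hold. The purchase probability $f/\bar p$ is non-increasing in $p$, because $(1+p)\partial_pf\le2\epsilon\le f$ almost everywhere. The same is true of $f_i^P/\bar p$.

For $0\le g\le\epsilon h_l/2$, the $\chi^2$-divergence of the revenue law with mean $1/4+g$ from that with mean $1/4$ is
\begin{equation}\label{eq-chi}
\frac{g^2}{(1/4)(\bar p-1/4)}\le16g^2\le h_l^2.
\end{equation}

\noindent\textbf{Step 2. Constructing the prior.}
Fix $l$, and drop it from $s_l$, $h_l$, $K_l$ and $H_{l,a}$. Let
\[
\bar m_a=\sum_{i=1}^{n_P}\one\{\delta_i\le s\}\,\mu_i\big(B_\X(x_l,2h)\times H_a\big),\qquad
V=\sum_{a=1}^Ke^{-s^2\bar m_a},\qquad w_a=\frac{e^{-s^2\bar m_a}}V.
\]
Draw $a_l$ from $(w_a)$, independently across $l$ and of the design points. For $p\in H_a$ we have $\bar m_a\le M(x_l,p,s)$, so $V\ge KsU(x_l,s)\ge16U(x_l,s)$. Since $s<\rho(x_l)$ is not feasible at $x_l$,
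\begin{equation}\label{eq-V}
V\ge8\quad\text{and}\quad V\ge16s^2\nu(B_\X(x_l,s)).
\end{equation}

\noindent\textbf{Step 3. Change of measure.}
Fix a policy. Condition on its internal randomness, on $X_1,\dots,X_{n_Q}$ and on $(a_{l'})_{l'\ne l}$. Let $\P_a$ be the law of the data when $a_l=a$. Let $\P_0$ be the law when the $l$th bump is removed from $f$ and from every $f_i^P$.

Let $T$ and $T'$ count the target covariates in $B_\X(x_l,h)$ and $B_\X(x_l,2h)$, respectively. Let $T_a$ and $T_a'$ count those among them that receive a price in $H_a$. With $\tau=\lceil s^{-2}\rceil$, define
\[
\mathcal E_a=\{T_a>T/2\}\cup\{T_a'\ge\tau\}.
\]
Since $\sum_aT_a=T$ and $\sum_aT_a'=T'$, we have
\begin{equation}\label{eq-count}
\sum_{a=1}^K\P_0(\mathcal E_a)\le1+s^2T'.
\end{equation}

Let $T_a'(t)$ be the running value of $T_a'$. Stop at the end of the round in which it reaches $\tau$, or at $n_Q$ if it never does. The event $\mathcal E_a$ is determined by the stopped history.

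Let $\mathcal L_t$ be the likelihood ratio of $\P_a$ to $\P_0$ for the source data and the first $t$ rounds. Independence of the source triplets and \eqref{eq-chi} give
\[
\E_0\mathcal L_0^2\le\prod_{i=1}^{n_P}\Big[1+h^2\one\{\delta_i\le s\}\mu_i\big(B_\X(x_l,2h)\times H_a\big)\Big]\le e^{h^2\bar m_a}.
\]
The ratio changes only in rounds counted by $T_a'$. By \eqref{eq-chi}, $\mathcal L_t^2\exp\{-h^2T_a'(t)\}$ is thus a $\P_0$-supermartingale. The stopped ratio therefore has second moment at most
\[
e^{h^2(\bar m_a+\tau)}\le\tfrac87e^{s^2\bar m_a},
\]
where we used $h^2\tau\le2h^2/s^2=1/128$. The Cauchy--Schwarz inequality now gives $\P_a(\mathcal E_a)^2\le\frac87e^{s^2\bar m_a}\P_0(\mathcal E_a)$. Using $u\le1/4+u^2$ and \eqref{eq-count},
\begin{equation}\label{eq-success}
\sum_{a=1}^Kw_a\P_a(\mathcal E_a)\le\frac14+\frac{8(1+s^2T')}{7V}.
\end{equation}

\noindent\textbf{Step 4. Bounding the Bayes regret.}
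Suppose that $a_l=a$. A round with $X_t\in B_\X(x_l,h)$ and $p_t\notin H_a$ has regret $\epsilon/(2K)\ge\epsilon h/4$. Outside $\mathcal E_a$ there are at least $T/2$ such rounds. We apply \eqref{eq-success} and remove the conditioning. The Bayes regret from rounds with $X_t\in B_\X(x_l,h)$ is then at least
\begin{equation}\label{eq-bayes}
\frac{\epsilon h}8\,\E\bigg[T\bigg\{\frac34-\frac{8(1+s^2T')}{7V}\bigg\}\bigg].
\end{equation}
Independence of the covariates gives $\E(TT')\le(\E T)(1+\E T')$. Since $s\le1/2$ and $\E T'\le\nu(B_\X(x_l,s))$, it follows from \eqref{eq-V} that
\[
\E\{T(1+s^2T')\}\le\big\{5/4+s^2\nu(B_\X(x_l,s))\big\}\E T\le\frac{7V}{32}\,\E T.
\]
So \eqref{eq-bayes} is at least $\epsilon h\,\E T/16=\epsilon W(x_l)/512$, with $W$ as in Lemma~\ref{lem-pack}. Summing over the disjoint balls and applying that lemma, the Bayes regret is at least
\[
\frac{\epsilon}{3072\cdot64^d}\int\rho\dd\nu.
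\]
The worst-case regret is no smaller, which proves the theorem.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem-pack}
Let $W(x)=\rho(x)\,\nu(B_\X(x,\rho(x)/32))$. There are finitely many points $x_1,\dots,x_L\in\X$ such that the balls $B_\X(x_l,\rho(x_l)/16)$ are disjoint and
\[
\int\rho\dd\nu\le6\cdot64^d\sum_{l=1}^LW(x_l).
\]
\end{lemma}

\begin{proof}
We use a Vitali-type greedy selection, starting from $F_1=\X$. While $F_l$ is non-empty, choose $x_l\in F_l$ with $W(x_l)\ge\frac12\sup_{F_l}W$. Put $\rho_l=\rho(x_l)$, $G_l=F_l\cap B_\X(x_l,\rho_l/2)$ and $F_{l+1}=F_l\setminus G_l$. The chosen points are at least $\min_\X\rho/2>0$ apart. The process therefore stops, and the sets $G_l$ partition $\X$.

For $l<l'$, let $u=\|x_l-x_{l'}\|$. Then $\rho_l<2u$ and $\rho_{l'}\le\rho_l+u<3u$. Hence $(\rho_l+\rho_{l'})/16<u$, which proves disjointness.

On $G_l$ we have $\rho_l/2\le\rho\le3\rho_l/2$. Cover $G_l$ by $64^d$ cubes of side $\rho_l/64$. If one of them contains a point $x\in G_l$, then its intersection with $\X$ lies in $B_\X(x,\rho(x)/32)$. Its $\nu$-mass is then at most $W(x)/\rho(x)\le4W(x_l)/\rho_l$. Thus $\int_{G_l}\rho\dd\nu\le6\cdot64^dW(x_l)$, and we sum over $l$.
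\end{proof}

\section{Proofs of the corollaries and of Proposition \ref{prop-ex}}\label{app-cor}

Throughout, $D=d+3$. We use \eqref{eq-feasible} in the form $rU(x,r)\le\max\{r/2,\,r^3\nu(B_\X(x,r))\}$.

\begin{proof}[Proof of Corollary~\ref{cor-multi}]
Write $\Lambda_k=\log(e+\tilde n_k/n_Q)\ge1$. If $\kappa_kn_{P,k}>0$, then
\begin{equation}\label{eq-rk}
1/\tilde n_k\le r_k^D\le\Lambda_k/\tilde n_k.
\end{equation}

\noindent\textbf{Step 1. Upper bound.}
Let $x\in\mathrm{supp}(Q_X)$ and $r=2(c_\gamma c_Q)^{-1/D}r_*$. By Theorem~\ref{thm-upper}, it suffices to show that $\rho(x)\le r$, and we may assume $r<1$. By \eqref{eq-transfer}, $r^3\nu(B_\X(x,r))\ge n_Qr_*^D$. If $r_*=n_Q^{-1/D}$, then $r$ is feasible because $rU(x,r)\le1$.

Otherwise $r_*=r_k\vee\Delta_k$ for some $k$, and in particular $r\ge\Delta_k$. By \eqref{eq-transfer}, $x$ lies in the covariate support of source $k$. For every $p\in[0,1]$, the set $[p-r,p+r]\cap[0,1]$ contains an interval of length $r$. Applying \eqref{eq-transfer} and \eqref{eq-explore} at radius $r/2$ gives
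\begin{equation}\label{eq-local}
r^2M(x,p,r)\ge c_\gamma c_Q\,\kappa_kn_{P,k}\,(r/2)^{D+\gamma_k}\ge\Lambda_k.
\end{equation}
By \eqref{eq-rk}, $rU(x,r)\le e^{-\Lambda_k}\le n_Q/\tilde n_k\le n_Qr_*^D$. So $r$ is again feasible.

\medskip\noindent\textbf{Step 2. A hard design.}
Let $a=J^{-1/D}/2$, $m=\lceil1/(ar_*)\rceil$ and $w=1/(2m)$, so that $ar_*/2\le2w\le ar_*\le1/2$. Let $Q_X$ be uniform on $\X$. Split $[1/4,3/4]$ into $m$ intervals of length $w$. Consider the map that moves the first coordinate, when it lies in $[1/4,3/4]$, to the midpoint of its interval. Let $G$ be the image of $Q_X$ under this map.

Give source $k$ the covariate law
\[
P_k=\theta_kQ_X+(1-\theta_k)G,\qquad\theta_k=(2w)^{\gamma_k}.
\]
Its prices are independent of its covariates, with density $\kappa_k$ on $[0,1/2]$ and $2-\kappa_k$ on $(1/2,1]$. Then \eqref{eq-explore} holds, and the first part of \eqref{eq-transfer} holds with $c_Q=1$.

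We check the second part with $c_\gamma=1$, for a ball $B=B_\X(x,u)$ with $u\le1$. If $u\le2w$, it follows from $\theta_k\ge u^{\gamma_k}$. If $u\ge3/4$, then $G(B)=Q_X(B)$. Now let $2w<u<3/4$. The first side of $B$ has length at least $u$ and points move by at most $w/2$, so
\[
P_k(B)\ge\{1-(1-\theta_k)w/u\}\,Q_X(B).
\]
Concavity of $v\mapsto1-e^{-\gamma_kv}$ gives $1-\theta_k\le(1-u^{\gamma_k})\log\{1/(2w)\}/\log(1/u)$. Concavity of $u\mapsto u\log(1/u)$ gives
\[
u\log\frac1u\ge\min\Big\{2w\log\frac1{2w},\ \frac34\log\frac43\Big\}\ge w\log\frac1{2w},
\]
since the last expression is at most $1/(2e)<\frac34\log\frac43$. Hence $(1-\theta_k)w/u\le1-u^{\gamma_k}$, as required.

\medskip\noindent\textbf{Step 3. The critical radius of this design.}
Let $r=w/8$, so that $ar_*/32\le r\le r_*/32$. Let $\X_0$ be the set of $x$ whose first coordinate lies in $[1/4,3/4]$, at distance more than $r$ from all midpoints and endpoints of the $m$ intervals. Then $Q_X(\X_0)=1/4$, and $G(B_\X(x,r))=0$ for $x\in\X_0$.

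Only sources with $\Delta_k\le r$ and $\kappa_kn_{P,k}>0$ contribute to $M(x,p,r)$ when $p\le1/4$. Each of them has $r_k\ge r_*$, because $\Delta_k<r_*$. Let $\Lambda$ be the largest $\Lambda_k$ among them, with $\Lambda=0$ if there are none. For $x\in\X_0$ and $p\le1/4$, such a source contributes at most
\[
r^2n_{P,k}\cdot2r\kappa_k\cdot\theta_k(2r)^d\le\kappa_kn_{P,k}(2w)^{D+\gamma_k}\le a^D\Lambda_k
\]
to $r^2M(x,p,r)$. The total is at most $2^{-D}\Lambda\le\Lambda/(2D)$, so
\begin{equation}\label{eq-Ulow}
rU(x,r)\ge\tfrac14e^{-\Lambda/(2D)}.
\end{equation}

Put $v=n_Qr_*^D\le1$. We claim that $v\le4e^{-\Lambda/2}$, which is clear if $\Lambda=0$. If $\Lambda=\Lambda_k$ for one of the sources above, then \eqref{eq-rk} gives $v\le\Lambda n_Q/\tilde n_k$. Hence $ve^\Lambda=v(e+\tilde n_k/n_Q)\le e+\Lambda\le4e^{\Lambda/2}$, proving the claim. Since $r_*\le v^{1/D}$,
\[
\max\{r/2,\,r^3\nu(B_\X(x,r))\}\le\max\{r_*/64,\ 2^d32^{-D}v\}\le v^{1/D}/64\le\tfrac1{32}e^{-\Lambda/(2D)}.
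\]
By \eqref{eq-Ulow}, $r$ is not feasible at any $x\in\X_0$. Thus $\int\rho\dd\nu\ge n_Qr/4\ge J^{-1/D}n_Qr_*/256$. Theorem~\ref{thm-lower} completes the proof, since its hard instances give all observations of one source the same reward function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-single}]
Apply Corollary~\ref{cor-multi} with $J=1$ and $\Delta_1=0$. If $\tilde n_1\le n_Q$, then $r_*=n_Q^{-1/D}$ and $1\le\Lambda_1\le2$. If $\tilde n_1>n_Q$, then $\Lambda_1\le2\tilde n_1/n_Q$, so $r_1\le(2/n_Q)^{1/D}$ by \eqref{eq-rk}. In this case $r_*$ is within a factor $2$ of $r_1=\tilde n_1^{-1/D}\Lambda_1^{1/(D+\gamma)}$. In both cases $r_*$ is within an absolute constant factor of $(n_Q+\tilde n_1)^{-1/D}\Lambda_1^{1/(D+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-ex}]
\textbf{(i)} Let $\ell=\|x-x^*\|>0$ and $u\in(0,1]$. The ball $B_\X(x,u)$ has volume at least $u^d$. If $u\le\ell/2$, it misses $B_\X(x^*,\ell/8)$. Otherwise the latter ball has volume at most $u^d/2$. The normalising constant of the density is at least $1$, so in both cases
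\[
P_X(B_\X(x,u))\ge(\ell/8)^\gamma u^d/2.
\]
At this $x$, the first inequality in \eqref{eq-local} therefore holds with $c_\gamma=c_Q=1$ and $\gamma_k=0$, and with $\kappa_kn_{P,k}$ replaced by $\kappa n_P(\ell/8)^\gamma/2\le\kappa n_P$. Step~1 of the proof of Corollary~\ref{cor-multi} then gives
\[
\rho(x)\le2\min\bigg[n_Q^{-1/D},\ \bigg\{\frac{2\cdot8^\gamma\log(e+\kappa n_P/n_Q)}{\kappa n_P\|x-x^*\|^\gamma}\bigg\}^{1/D}\bigg].
\]
The function $\|x-x^*\|^{-\gamma/D}$ is integrable because $\gamma<dD$. The claim follows from Theorem~\ref{thm-upper} and the comparison in the preceding proof with $\gamma=0$.

\medskip\noindent\textbf{(ii)} Constants in this part depend only on $d$ and $\alpha$. For $r\le1$, we have $\mu(B((x,p),r))\asymp r^{d+1}(p+r)^\alpha$ and $r^3\nu(B_\X(x,r))\asymp n_Qr^D$, uniformly in $(x,p)$. Put $u(r)=(n_Pr^D)^{-1/\alpha}$. Then $r^2M(x,p,r)\asymp\{(p+r)/u(r)\}^\alpha$. Integrating over $p$ gives
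\[
rU(x,r)\lesssim1\wedge u(r),\qquad\text{and}\qquad rU(x,r)\gtrsim1\wedge u(r)\ \text{ if }r\le u(r).
\]
Let $\phi(r)=\{1\wedge u(r)\}/(r\vee n_Qr^D)$. The function $r\phi(r)$ is non-increasing, and $\phi(r_0)=1$ at
\[
r_0=\min\Big\{n_Q^{-1/D},\ (n_Q^\alpha n_P)^{-1/\{(1+\alpha)D\}},\ n_P^{-1/(D+\alpha)}\Big\}.
\]
For $\lambda\ge1$ we thus have $\phi(\lambda r_0)\le1/\lambda$ and $\phi(r_0/\lambda)\ge\lambda$. Also $r\le u(r)$ whenever $r\le r_0$. For a large enough constant $\lambda$, the radius $(\lambda r_0)\wedge1$ is therefore feasible at every $x$, while $r_0/\lambda$ is feasible at none. Hence $\rho\asymp r_0$ on $\X$, and Theorems~\ref{thm-upper} and~\ref{thm-lower} give the result.
\end{proof}

\end{document}
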